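\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
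\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Optimal Nasty Noise Tolerance for Multiclass Linear Classifiers\\ on Mixture Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adhikari and Zeng showed that $k$-class linear classifiers with margin $\gamma$ can be learned efficiently under nasty noise of rate $2^{-12}/k^2$ when the marginal is a mixture whose components have weight of order $1/k$ and covariance at most $\sigma^2I_d$. Their learner needs $\gamma=\Omega(\sigma\sqrt{k/\epsilon})$ and $\tilde O(k^2d)$ samples, and they asked whether a rate of order $1/k$ is possible. We show that the exact threshold is $\alpha/2$, where $\alpha$ is the smallest weight. At any fixed fraction of this threshold, one convex program returns a linear classifier of error $\epsilon$ once $\gamma=\Omega(\sigma/\sqrt\epsilon)$, or $\gamma=\Omega(\sigma\log\frac1\epsilon)$ for logconcave components, using $O\big(\frac1\alpha(\frac{d\sigma^2}{\gamma^2}+\log\frac1{\alpha\delta})\big)$ samples. The program learns a Mahalanobis metric together with the classifier and does not cluster the data. We prove information-theoretic lower bounds that match the noise rate, both margin conditions and, in high dimension, the sample size. For arbitrary weights and noise rates $\eta$, a second polynomial-time learner, which is improper, approaches the optimal error; in particular its error is at most $2\eta+o(1)$ as $\gamma/\sigma\to\infty$, uniformly in $k$.
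\end{abstract}

\section{Introduction}

We study how much adversarial corruption an efficient learner of multiclass linear classifiers (MLCs) can withstand. With no assumption on the data, error $\epsilon$ is attainable only when the corrupted fraction is $O(\epsilon)$~\cite{KL93,BEK02}. For halfspaces, Talwar~\cite{Tal20} and Shen~\cite{She25} found that this restriction disappears if the data have a margin and come from a mixture of a few concentrated distributions. Adhikari and Zeng~\cite{AZ26} extended the phenomenon to $k$ classes, to components that only have bounded covariance, and to nasty noise. Their guarantee degrades with $k$ in three places: the noise rate is $2^{-12}/k^2$, the margin grows as $\sqrt k$, and the sample size grows as $k^2d\log d$. They attribute the first loss to second-order methods and leave a rate of order $1/k$ as an open problem. This leads to a broader question:
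\begin{quote}
Under the margin and mixture conditions, what is the largest noise rate that can be tolerated in polynomial time, and what margin and sample size does it take?
\end{quote}

We show that the largest rate is half the smallest mixing weight, and that it can be approached with a margin that does not depend on the number of classes or components. Throughout, the instance space is $\R^d$ and the label space is $[k]$ with $k\ge2$. A matrix $W\in\R^{k\times d}$ with rows $w_1,\dots,w_k$ defines the classifier $h_W(x)=\argmax_{y}\inner{w_y}{x}$.

\begin{definition}[Learning with nasty noise \cite{BEK02}]\label{def:nasty}
Fix a marginal $\D_X$ and a target $W^*$, and let $\D$ be the law of $(x,h_{W^*}(x))$ for $x\sim\D_X$. The learner chooses a sample size $n$. An adversary who knows $\D$ and the learner sees $n$ independent draws from $\D$, overwrites at most $\eta n$ of them with arbitrary pairs, and hands over the result $S=((x_i,y_i))_{i\in[n]}$. The learner outputs $h:\R^d\to[k]$ and is charged $\err(h)=\Pr_{(x,y)\sim\D}(h(x)\ne y)$. It is \emph{proper} if $h=h_W$ for some $W$.
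\end{definition}

\subsection{Main results}

The assumptions are those of~\cite{AZ26}. Write $\mar(W;x,y)=\min_{y'\neq y}\inner{w_y-w_{y'}}{x}$.

\begin{assumption}[Margin]\label{ass:margin}
$\norm{W^*}_F\le1$, and $\mar(W^*;x,y)\ge\gamma>0$ almost surely under $\D$.
\end{assumption}

\begin{assumption}[Bounded covariance components]\label{ass:mix}
$\D_X=\sum_{j=1}^Kq_j\D_j$ for a probability vector $q$, where $\D_j$ has mean $\mu_j$ and covariance $\Sigma_j\preceq\sigma^2I_d$. We put $T=\max_j\tr\Sigma_j\le d\sigma^2$.
\end{assumption}

\begin{assumption}[Logconcave components]\label{ass:lc}
Assumption~\ref{ass:mix} holds and every $\D_j$ is logconcave on the affine hull of its support.
\end{assumption}

The means need not be bounded or separated, and $K$ is unrelated to $k$. Below, $C$ and $c$ are positive universal constants, and $\xi$ is the relative distance to the noise threshold.

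\begin{theorem}[Main theorem, bounded covariance]\label{thm:main}
Let $\epsilon,\delta,\xi\in(0,1)$, and let Assumptions~\ref{ass:margin} and~\ref{ass:mix} hold with all $q_j\ge\alpha$. Suppose that
\[
\eta\le(1-\xi)\frac\alpha2,\qquad
\gamma\ge\sigma\max\Big\{\frac{28}{\sqrt\xi},\frac{6}{\sqrt\epsilon}\Big\},\qquad
n\ge\frac{C}{\alpha\xi^2}\Big(\frac{T}{\gamma^2}+\log\frac{2K}{\delta}\Big).
\]
Then Algorithm~\ref{alg:proper} with $m=\lceil\alpha n/2\rceil$ runs in polynomial time, and with probability at least $1-\delta$ its output satisfies $\err(h_{\hat W})\le\epsilon$.
\end{theorem}

\begin{theorem}[Main theorem, logconcave]\label{thm:lc}
Under Assumption~\ref{ass:lc}, Theorem~\ref{thm:main} holds with $6/\sqrt\epsilon$ replaced by $4\log(2e/\epsilon)$.
\end{theorem}

\begin{remark}[Comparison with \cite{AZ26}]
That paper takes $\alpha\in[0.6/k,1/k]$. With $\xi=1/2$ the guarantees compare as follows.
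\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & \cite{AZ26} & Theorems~\ref{thm:main} and~\ref{thm:lc}\\ \hline
noise rate & $2^{-12}/k^2$ & $\alpha/4\ge0.15/k$\\
$\gamma/\sigma$, bounded covariance & $O(\sqrt{k/\epsilon})$ & $O(\sqrt{1/\epsilon})$\\
$\gamma/\sigma$, logconcave & $O(\log\frac k\epsilon)$ & $O(\log\frac2\epsilon)$\\
samples & $O\big(k^2(d\log d+\log\frac{k}{\epsilon\delta})\big)$ & $O\big(k(\frac{d\sigma^2}{\gamma^2}+\log\frac k\delta)\big)$\\ \hline
\end{tabular}
\end{center}
At the margin that \cite{AZ26} assume for bounded covariance, our sample size is $O(\epsilon d+k\log\frac k\delta)$.
\end{remark}

Above the threshold, the adversary can take over whole components. The next theorem shows that an efficient learner need lose little else. Define
\[
\Lambda_q(t)=\max\Big\{\sum_{j\in J}q_j:\ J\subseteq[K],\ \sum_{j\in J}q_j\le t\Big\}.
\]
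Thus $\Lambda_q(t)\le t$, and $\Lambda_q(t)=0$ when $t<\min_jq_j$.

\begin{theorem}[All weights and noise rates]\label{thm:general}
Let $\epsilon,\delta,\xi\in(0,1)$, and let Assumptions~\ref{ass:margin} and~\ref{ass:mix} hold with
\[
\gamma\ge\sigma\max\Big\{\frac{111}{\xi},\frac{32}{\sqrt{\xi\epsilon}}\Big\},\qquad
n\ge\frac{CK}{\epsilon\xi^2}\Big(\frac{T}{\xi\gamma^2}+\log\frac{2K}{\delta}\Big).
\]
For every $q$ and $\eta$, Algorithm~\ref{alg:improper} runs in polynomial time, and with probability at least $1-\delta$ it returns a nearest-neighbor classifier $h$ with
\[
\err(h)\le\Lambda_q\big(2(1+\xi)\eta\big)+\epsilon\le2(1+\xi)\eta+\epsilon .
\]
Under Assumption~\ref{ass:lc}, the term $32/\sqrt{\xi\epsilon}$ may be replaced by $16\log(4e/\epsilon)/\sqrt\xi$.
\end{theorem}

Our lower bounds apply to randomized, improper and computationally unbounded learners that know all numerical parameters.

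\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $k,K,d\ge2$, weights $q$, parameters $\sigma,\gamma>0$, $\eta\in(0,\frac14]$ and $\delta<\frac1{52}$. Suppose that a learner using $n$ samples has error at most $\epsilon$ with probability at least $1-\delta$ whenever Assumptions~\ref{ass:margin} and~\ref{ass:mix} hold with these parameters. Then:
\begin{enumerate}[label=(\alph*)]
\item $\epsilon\ge\Lambda_q(2\eta)$. In particular, $\epsilon<\min_jq_j$ forces $\eta<\frac12\min_jq_j$.
\end{enumerate}
If all $q_j=1/K$, then also:
\begin{enumerate}[label=(\alph*),start=2]
\item If $\epsilon<2\eta$, then $\gamma\ge\sigma/\sqrt{8\epsilon}$. If moreover $\eta=\frac{1-\xi}{2K}$ with $\xi\in(0,1)$, then $\gamma\ge\sigma/\sqrt{8\xi}$.
\item $\gamma\ge\frac{\sigma}{16}\log\frac{\eta^2}{6\epsilon}$.
\item If $\eta\ge\frac1{4K}$, $\epsilon\le\frac1{2K}$, $\gamma\ge\sigma$ and $d\ge\max\{K,C(\gamma/\sigma)^6\}$, then $n\ge cK\big(\frac{d\sigma^2}{\gamma^2}+\log\frac K\delta\big)$.
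\end{enumerate}
Parts (a), (c) and (d) hold even if the learner need only succeed under Assumption~\ref{ass:lc}.
\end{theorem}

\begin{remark}[Tightness]
Part (a) matches the threshold $\alpha/2$, including its constant, and matches the error in Theorem~\ref{thm:general} up to $\xi$ and $\epsilon$. Up to constant factors, part (b) matches both terms of the margin in Theorem~\ref{thm:main}, and part (c) matches the logarithm in Theorem~\ref{thm:lc} once $\epsilon\le\eta^4$. Part (d) matches the sample size at $\xi=1/2$ with no logarithmic gap.
\end{remark}

\begin{remark}[Malicious noise and $k=2$]
Under malicious noise each example is, independently with probability $\eta$, supplied by the adversary. There Algorithm~\ref{alg:proper} approaches the optimal rate $\alpha/(1+\alpha)$ (Corollary~\ref{cor:mal}). For a uniform mixture this is $1/(K+1)$, whereas~\cite{She25} obtains $2^{-32}$ for halfspaces, $K\le64$ and bounded means. Shen also suggested that the factor $\log(1/\epsilon)$ in the margin could be removed. Part (c) holds for malicious noise as well, so it cannot be removed at any fixed positive noise rate.
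\end{remark}

\subsection{Overview of techniques}

{\bfseries Learning the metric.}\ A component may have Euclidean radius $\sigma\sqrt d$, far more than the margin. In a seminorm $\norm{z}_M=\sqrt{z^\top Mz}$ with $M\succeq0$ and $\tr M\le1$, however, its root-mean-square radius is at most $\sigma$. This is true for \emph{every} such $M$. For one of them, $M^*=W^{*\top}W^*$, different classes are at distance at least $\sqrt2\gamma$. We therefore make $M$ a variable of the program. Whichever $M$ the adversary steers us to, each component remains a small ball.

{\bfseries Constraints that dirty samples satisfy too.}\ Take any sample, clean or dirty. If it has more nearby samples with its own label than there are dirty samples in total, then one of these neighbors is clean. When distance is measured by $M^*$, it follows that $W^*$ has small hinge loss on the sample. We express this as a constraint that is jointly convex in $(W,M)$. The pair $(W^*,M^*)$ satisfies it at every sample, so there are no outliers to remove and no dirty gradient to bound. The factor $\sqrt\eta$ in~\cite{She25,AZ26}, which leads to the rate $1/k^2$, comes from that gradient.

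{\bfseries Sample size and lower bounds.}\ The only statistical requirement is a bound on truncated second moments that is uniform over $M$. We obtain it by rounding $M$ to rank one and applying the contraction inequality. For the matching lower bound, the adversary correlates a few dirty samples with the clean ones so as to cancel the information that the sample mean carries about the target.

\section{Related Work}

The closest work is~\cite{AZ26}, which prunes the sample with the clustering algorithm of~\cite{DKLP25} and then minimizes the multiclass hinge loss. That clustering algorithm is designed for means separated by order $\sigma/\sqrt\alpha$. The hinge loss analysis descends from the dense pancake argument of Talwar~\cite{Tal20}, which Shen~\cite{She25} combined with soft outlier removal. Our concentration condition is a matrix analogue of the dense pancake condition, and the idea that a point is protected by its many clean neighbors is Talwar's.

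For halfspaces and logconcave mixtures, Li~\cite{Li26} strengthens Shen's outlier removal with degree-$2t$ sum-of-squares certificates. In time $n^{O(t)}$ this tolerates a rate of order $\min\{\rho,(\gamma\rho/(t\bar\sigma))^{2t/(2t-1)})\}$, and never more than $\rho/4$. Here $\rho$ is the pancake density and $\bar\sigma$ measures the spread of the whole mixture. Li also proves that variance-based reweighting cannot avoid the factor $\sqrt\eta$, and that moment certificates must pay for accuracy in margin or in degree. Those barriers concern specific methods. Our program uses only squared distances, but it does not reweight the sample, and our margin lower bounds hold for all learners. Theorem~\ref{thm:lower}(a) is the classical two-point argument~\cite{KL93,BEK02}, which Li adapted to mixtures under malicious noise; we include it to show that our constant is the right one.

Without a margin, polynomial-time learners of MLCs under adversarial label noise are known for Gaussian~\cite{DIM26} and logconcave~\cite{DKM26} marginals, with an error that grows with the noise rate. The bound $2\eta$ for nasty noise~\cite{BEK02} concerns hypotheses that are functions, as in Definition~\ref{def:nasty}. Hypotheses that randomize their predictions can do better~\cite{Bla26,KSTV26}.

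Several of our tools come from elsewhere. Learning a Mahalanobis metric for nearest-neighbor classification by semidefinite programming appears in~\cite{WS09}, and metric learning with adversarial labels is studied in~\cite{IMSS19}. Deleting a vertex cover of the close, differently labeled pairs is used for a fixed metric in~\cite{GKK14}. Our rounding step adapts the threshold rounding of Kleinberg and Tardos~\cite{KT02}. The proof of Lemma~\ref{lem:uniform} follows arguments from heavy-tailed mean estimation~\cite{LM19,DL22}. The use of adaptivity to correlate dirty samples with clean ones is inspired by lower bounds for robust mean testing~\cite{CHLLN23}.

\section{Preliminaries}

Let $a_+=\max\{a,0\}$, and let a maximum over an empty set be $0$. The indices overwritten by the adversary form the set $S_D$ of \emph{dirty} indices, and the others are \emph{clean}. We write $x_i^0$ for the $i$-th instance before corruption, and $A_j$ for the set of $i$ such that $x_i^0$ was drawn from $\D_j$. A pair $(x,y)$ is \emph{valid} if $\mar(W^*;x,y)\ge\gamma$. Clean samples and test samples are valid almost surely.

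\textbf{Metrics and hinge loss.} Let $\M=\{M\in\R^{d\times d}:M\succeq0,\ \tr M\le1\}$. It contains $M^*=W^{*\top}W^*$. The scaled multiclass hinge loss and the scaled squared distance are
\[
\ell(W;x,y)=\Big(1-\frac{\mar(W;x,y)}{\gamma}\Big)_+,\qquad
\Delta_M(x,x')=\frac{2}{\gamma^2}(x-x')^\top M(x-x').
\]
Note that $\Delta_M$ is linear in $M$, that $\sqrt{\Delta_M}$ is a pseudometric for $M\in\M$, and that $\ell(W;x,y)<1$ implies $h_W(x)=y$.

\textbf{Concentration.} The population quantity that controls the error is
\[
\tail(R)=\max_{j\in[K]}\ \sup_{M\in\M}\ \Pr_{x\sim\D_j}\big(\norm{x-\mu_j}_M>R\big).
\]
Since $\E\norm{x-\mu_j}_M^2=\tr(M\Sigma_j)\le\sigma^2$, Markov's inequality and Lemma~\ref{lem:facts}(4), applied to $M^{1/2}(x-\mu_j)$, give
\begin{equation}\label{eq:tail}
\tail(R)\le\sigma^2/R^2\ \text{ under Assumption~\ref{ass:mix}},\qquad
\tail(R)\le e^{1-R/\sigma}\ \text{ under Assumption~\ref{ass:lc}}.
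\end{equation}
The empirical counterpart refers to the sample before corruption, so the adversary cannot affect it.

\begin{definition}[Concentrated component]\label{def:conc}
Component $j$ is \emph{$(R,\beta)$-concentrated} if
\[
\sum_{i\in A_j}\min\Big\{\frac{\norm{x_i^0-\mu_j}_M^2}{R^2},1\Big\}\le\beta|A_j|\qquad\text{for all }M\in\M.
\]
\end{definition}

\section{Algorithm}

Algorithm~\ref{alg:proper} allows each sample a hinge loss that depends on how isolated it is. A sample with $m$ close neighbors of the same label must be classified well, while an isolated sample is nearly unconstrained. The algorithm does not need $\sigma$, $K$ or $\epsilon$.

\begin{algorithm}[ht]
\caption{Joint learning of a classifier and a metric}\label{alg:proper}
\begin{algorithmic}[1]
\REQUIRE Sample $S$, margin $\gamma$, integer $m\ge1$, slack $\xi\in(0,1)$.
\STATE Let $P$ be the set of $i\in[n]$ whose label occurs at least $m$ times in $S$. For $i\in P$ define
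\[
\rho_i(M)=\min\Big\{\frac1m\sum_{l\in N}\Delta_M(x_i,x_l):\ N\subseteq\{l:y_l=y_i\},\ |N|=m\Big\}.
\]
\STATE Find a feasible $(\hat W,\hat M)$ whose value is within $1/32$ of the optimum of
\begin{equation}\label{eq:P}
\min_{M\succeq W^\top W,\ \tr M\le1}F(W,M),\qquad F(W,M)=\max_{i\in P}\Big(\ell(W;x_i,y_i)^2-\frac{\rho_i(M)}{\xi}\Big).
\end{equation}
\RETURN $h_{\hat W}$.
\end{algorithmic}
\end{algorithm}

When some components are lighter than $2\eta$, counting neighbors no longer certifies their labels. Algorithm~\ref{alg:improper} instead looks for a metric and a large subsample in which different labels are far apart. The variable $u_i$ is a fractional indicator that sample $i$ is kept. This algorithm does not need $\eta$ or any information about the weights.

\begin{algorithm}[ht]
\caption{Nearest neighbor in a learned metric}\label{alg:improper}
\begin{algorithmic}[1]
\REQUIRE Sample $S$, margin $\gamma$, slack $\xi\in(0,1)$. Put $\theta=\xi/8$.
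\STATE Find a feasible $(\hat u,\hat M)$ whose value is within $\theta$ of the optimum of
\begin{equation}\label{eq:Q}
\max_{u\in[0,1]^n,\,M\in\M}\sum_iu_i\quad\text{s.t.}\quad
u_i+\sum_{y\ne y_i}\max_{l:\,y_l=y}\big(u_l-\Delta_M(x_i,x_l)\big)_+\le1\quad\forall i.
\end{equation}
\STATE Call $i$ and $l$ \emph{adjacent}, written $i\sim l$, if $y_i\neq y_l$ and $\Delta_{\hat M}(x_i,x_l)\le\theta$.
\STATE Set $v_i=(\hat u_i-\theta)_+/(1-\theta)$, $V=\{i:v_i>0\}$ and $\hat S=\emptyset$.
\WHILE{$V\ne\emptyset$}
\STATE Among the sets $U_{y,s}=\{i\in V:y_i=y,\ v_i\ge s\}$ find a nonempty $U$ with $\sum_{i\in N[U]}v_i\le|U|$, where $N[U]$ consists of $U$ and its neighbors in $V$.\label{step:round}
\STATE $\hat S\leftarrow\hat S\cup U$ and $V\leftarrow V\setminus N[U]$.
\ENDWHILE
\RETURN the map $h$ that sends $x$ to the label of a $\norm{\cdot}_{\hat M}$-nearest sample indexed by $\hat S$ (a constant map if $\hat S=\emptyset$).
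\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first show that a component with enough surviving central samples is classified correctly near its mean. We then bound the error of both algorithms deterministically, and finally determine how many samples make the components concentrated. All proofs are in the appendices.

\subsection{Pointwise Analysis}

\begin{lemma}[Geometry]\label{lem:geom}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $M\succeq W^\top W$, then $|\ell(W;x,y)-\ell(W;x',y)|\le\sqrt{\Delta_M(x,x')}$ for all $x,x',y$.
\item If $(x,y)$ and $(x',y')$ are valid and $y\ne y'$, then $\Delta_{M^*}(x,x')\ge4$.
\end{enumerate}
\end{lemma}

Fix $R\le\gamma/4$, and let $\hat M$ be the matrix computed by either algorithm. Define the \emph{ball} and the \emph{core} of component $j$ by
\[
B_j=\{x:\norm{x-\mu_j}_{\hat M}\le R,\ \norm{x-\mu_j}_{M^*}\le R\},\qquad
G_j=\{i\in A_j\setminus S_D:x_i\in B_j\}.
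\]

\begin{lemma}[Cores]\label{lem:core}
All valid pairs $(x,y)$ with $x\in B_j$ have the same label, denoted $y^{(j)}$, and $\D_j(B_j)\ge1-2\tail(R)$. If component $j$ is $(R,\beta)$-concentrated, then
\[
|G_j|\ge(1-2\beta)|A_j|-|A_j\cap S_D|,\qquad\sum_{i\in G_j}\norm{x_i-\mu_j}_{\hat M}^2\le\beta R^2|A_j|.
\]
\end{lemma}

The next lemma says that the target satisfies the constraint of every sample, wherever the dirty samples lie.

\begin{lemma}[Value at the target]\label{lem:complete}
If $|S_D|\le(1-\xi)m$, then $F(W^*,M^*)\le0$.
\end{lemma}

Conversely, any solution of small value is correct on the ball of a component with a large core.

\begin{lemma}[Correctness on a ball]\label{lem:pointwise}
Let $R=\gamma/4$ and $|S_D|\le(1-\xi)m$. If component $j$ is $(R,\xi/8)$-concentrated and $|G_j|\ge\max\{m,|A_j|/2\}$, then the output of Algorithm~\ref{alg:proper} satisfies $h_{\hat W}(x)=y^{(j)}$ for all $x\in B_j$.
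\end{lemma}

\subsection{Analysis of Algorithms}

The two conditions on $m$ explain the threshold. We need $m$ to exceed the $\eta n$ samples that the adversary can insert, and to be below the roughly $(\alpha-\eta)n$ samples that a component retains after deletions.

\begin{proposition}[Error of Algorithm~\ref{alg:proper}]\label{prop:proper}
Let $R=\gamma/4$, $\beta=\xi/8$, $m=\lceil\alpha n/2\rceil$ and $\eta\le(1-\xi)\alpha/2$. If every component is $(R,\beta)$-concentrated and has $|A_j|\ge(1-\beta)\alpha n$, then $\err(h_{\hat W})\le2\tail(R)$.
\end{proposition}

For Algorithm~\ref{alg:improper}, the constraint in~\eqref{eq:Q} sums over all rival labels. Because of this sum, the rounding avoids the factor of two that vertex cover rounding would lose.

\begin{lemma}[Rounding]\label{lem:round}
Step~\ref{step:round} of Algorithm~\ref{alg:improper} always succeeds. The final set $\hat S$ contains no adjacent pair, and $n-|\hat S|\le\frac{1+\theta}{1-\theta}|S_D|$.
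\end{lemma}

\begin{proposition}[Error of Algorithm~\ref{alg:improper}]\label{prop:improper}
Let $R=\gamma\sqrt\xi/16$, $\beta=\xi/8$ and $\alpha>0$. If every component with $q_j\ge\alpha$ is $(R,\beta)$-concentrated and has $|A_j|\ge(1-\beta)q_jn$, then
\[
\err(h)\le\Lambda_q\big(2(1+\xi)\eta\big)+K\alpha+2\tail(R).
\]
\end{proposition}

\begin{lemma}[Running time]\label{lem:time}
Programs~\eqref{eq:P} and~\eqref{eq:Q} are convex. Both algorithms run in time polynomial in $n,d,k$ and the bit length of their input.
\end{lemma}

\subsection{Sample Complexity}

The truncation in Definition~\ref{def:conc} lets us work with second moments alone, and no covering argument is needed.

\begin{lemma}[A single component]\label{lem:uniform}
Let $z_1,\dots,z_s$ be i.i.d.\ with mean zero and covariance $\Sigma\preceq\sigma^2I_d$, where $\tr\Sigma\le T$. For $R>0$, with probability at least $1-\delta'$,
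\[
\sup_{M\in\M}\frac1s\sum_{i=1}^s\min\Big\{\frac{\norm{z_i}_M^2}{R^2},1\Big\}\le\frac{3\sigma^2}{R^2}+12\sqrt{\frac{T}{sR^2}}+\sqrt{\frac{\log(1/\delta')}{2s}}.
\]
\end{lemma}

\begin{theorem}[Mixtures]\label{thm:sample}
Let $\beta\in(0,\frac18]$, $R^2\ge6\sigma^2/\beta$ and $n\ge\frac{4608}{\alpha\beta^2}\big(\frac T{R^2}+\log\frac{2K}\delta\big)$. With probability at least $1-\delta$, every component with $q_j\ge\alpha$ is $(R,\beta)$-concentrated and has $|A_j|\ge(1-\beta)q_jn$.
\end{theorem}

Theorems~\ref{thm:main}, \ref{thm:lc} and~\ref{thm:general} follow by combining Theorem~\ref{thm:sample} with the two propositions and~\eqref{eq:tail}; see Appendices~\ref{app:proper} and~\ref{app:improper}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\section{Conclusion and Limitations}

Under the margin and mixture conditions, MLCs are properly learnable in polynomial time up to the information-theoretic noise threshold, which is $\alpha/2$ for nasty noise and $\alpha/(1+\alpha)$ for malicious noise. This answers the question of~\cite{AZ26}. The margin required has the optimal order and does not depend on $k$ or $K$.

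Some gaps remain. The sample lower bound is proved for $\epsilon\le\frac1{2K}$, noise rate at least $\frac1{4K}$ and large $d$, and fewer samples may suffice outside this range. We do not know the best dependence on $\xi$ in the sample size or in the logconcave margin, and we do not claim that the sample size in Theorem~\ref{thm:general} is optimal. The classifier in that theorem is not linear. Finally, both algorithms optimize over $d\times d$ matrices, and a nearly linear-time version would be of interest.

\clearpage
\appendix

\section{Pointwise Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
If $M\succeq W^\top W$ and $y\ne y'$, then
\begin{equation}\label{eq:lip}
|\inner{w_y-w_{y'}}{x-x'}|=|\inner{e_y-e_{y'}}{W(x-x')}|\le\sqrt2\,\norm{x-x'}_M=\gamma\sqrt{\Delta_M(x,x')}.
\end{equation}
Taking a minimum over $y'$ and a positive part preserves Lipschitz bounds, which gives (i). For (ii), adding the two margin inequalities gives $\inner{w_y^*-w^*_{y'}}{x-x'}\ge2\gamma$. Now apply~\eqref{eq:lip} to $(W^*,M^*)$.
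\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Two points of $B_j$ have $\Delta_{M^*}\le8R^2/\gamma^2<4$, so the claim about labels follows from Lemma~\ref{lem:geom}(ii). Both $\hat M$ and $M^*$ lie in $\M$, so a union bound gives $\D_j(B_j)\ge1-2\tail(R)$.

Apply Definition~\ref{def:conc} to each of the two matrices. In each case at most $\beta|A_j|$ indices have $\norm{x_i^0-\mu_j}_M>R$. Every other index of $A_j$ is dirty or belongs to $G_j$, which bounds $|G_j|$. For $i\in G_j$ we have $x_i=x_i^0$ and the truncation at $M=\hat M$ is inactive, which bounds the sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Fix $i\in P$, clean or dirty, and a set $N$ of $m$ indices with label $y_i$. At least $\xi m$ indices $l\in N$ are clean. For each of them $\ell(W^*;x_l,y_i)=0$, so Lemma~\ref{lem:geom}(i) gives $\Delta_{M^*}(x_i,x_l)\ge\ell(W^*;x_i,y_i)^2$. The other terms of the sum over $N$ are nonnegative. Hence $\rho_i(M^*)\ge\xi\,\ell(W^*;x_i,y_i)^2$.
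\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
The pair $(W^*,M^*)$ is feasible for~\eqref{eq:P}, so Lemma~\ref{lem:complete} gives $F(\hat W,\hat M)\le1/32$. Let $N$ consist of the $m$ indices of $G_j$ nearest to $\mu_j$ in $\norm{\cdot}_{\hat M}$, and let $i$ be the nearest of them. All of $N$ has label $y^{(j)}$, so $i\in P$. By Lemma~\ref{lem:core},
\[
\norm{x_i-\mu_j}_{\hat M}^2\le\frac1m\sum_{l\in N}\norm{x_l-\mu_j}_{\hat M}^2\le\frac1{|G_j|}\sum_{l\in G_j}\norm{x_l-\mu_j}_{\hat M}^2\le2\cdot\frac\xi8\cdot\frac{\gamma^2}{16}=\frac{\xi\gamma^2}{64}.
\]
Therefore
\[
\rho_i(\hat M)\le\frac2{\gamma^2}\cdot\frac1m\sum_{l\in N}\big(2\norm{x_i-\mu_j}_{\hat M}^2+2\norm{x_l-\mu_j}_{\hat M}^2\big)\le\frac\xi8 .
\]
It follows that $\ell(\hat W;x_i,y^{(j)})^2\le\frac18+\frac1{32}<0.4^2$. Any $x\in B_j$ has $\norm{x-x_i}_{\hat M}\le\frac\gamma4+\frac\gamma8$. Lemma~\ref{lem:geom}(i) now gives $\ell(\hat W;x,y^{(j)})<0.4+\frac{3\sqrt2}8<1$, so $h_{\hat W}(x)=y^{(j)}$.
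\end{proof}

\section{Analysis of Algorithm~\ref{alg:proper}}\label{app:proper}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
We have $|S_D|\le(1-8\beta)\alpha n/2\le(1-\xi)m$. By Lemma~\ref{lem:core},
\[
|G_j|\ge(1-2\beta)|A_j|-|S_D|\ge(1-3\beta)\alpha n-(1-8\beta)\frac{\alpha n}2\ge\frac{\alpha n}2,
\]
and so the integer $|G_j|$ is at least $m$. Also $(\frac12-2\beta)|A_j|\ge(1-5\beta)\alpha n/2\ge|S_D|$, which gives $|G_j|\ge|A_j|/2$. Thus Lemma~\ref{lem:pointwise} applies to every $j$. A test pair from component $j$ with $x\in B_j$ has label $y^{(j)}$ almost surely and is classified correctly. Hence $\err(h_{\hat W})\le\sum_jq_j(1-\D_j(B_j))\le2\tail(R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
The loss $\ell$ is convex and nonnegative in $W$, so $\ell^2$ is convex. Each $\rho_i$ is a minimum of linear functions of $M$, so it is concave, and it is evaluated by sorting. Thus $F$ is convex and computable in polynomial time. The constraint $M\succeq W^\top W$ is equivalent to
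$\left(\begin{smallmatrix}I_k&W\\W^\top&M\end{smallmatrix}\right)\succeq0$, and so it is convex. The feasible set of~\eqref{eq:P} lies in a ball of radius $2$ and contains a ball of radius $1/\poly(d)$ around $(0,\frac1{2d}I_d)$. Near this set $F$ has Lipschitz constant $\poly(1/\xi,\max_i\norm{x_i}_2/\gamma)$.

In~\eqref{eq:Q}, each constraint bounds a sum of maxima of affine functions. All constraints hold when $u\in[0,1/k]^n$ and $M\in\M$. So the feasible set is convex, has radius $O(\sqrt n)$, and contains a ball of radius $1/\poly(d,k)$ around $(\frac1{2k}\one,\frac1{2d}I_d)$.

Lemma~\ref{lem:facts}(7) therefore solves both programs to the stated accuracy. The loop in Algorithm~\ref{alg:improper} has at most $n$ rounds, and each round examines at most $n$ distinct nonempty sets.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:lc}]
Take $R=\gamma/4$ and $\beta=\xi/8$. The condition $R^2\ge6\sigma^2/\beta$ reads $\gamma^2\ge768\sigma^2/\xi$, and it holds because $28^2=784$. For $C$ large enough, Theorem~\ref{thm:sample} supplies the hypotheses of Proposition~\ref{prop:proper} with probability at least $1-\delta$. By~\eqref{eq:tail}, the error is then at most $32\sigma^2/\gamma^2\le\epsilon$ in Theorem~\ref{thm:main}, and at most $2e^{1-\gamma/(4\sigma)}\le\epsilon$ in Theorem~\ref{thm:lc}. Lemma~\ref{lem:time} gives the running time.
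\end{proof}

\begin{corollary}[Malicious noise]\label{cor:mal}
Let $a=\alpha/(1+\alpha)$. Theorems~\ref{thm:main} and~\ref{thm:lc} hold for malicious noise of rate $\eta\le(1-\xi)a$, with $28$ replaced by $56$ and a larger $C$, if Algorithm~\ref{alg:proper} is run with slack $\xi/4$ and $m=\lceil(1-\xi/2)an\rceil$. If some $q_j$ equals $\alpha$ and $\eta\ge a$, then for $d\geq2$ no learner guarantees error below $\alpha$ with probability above $1/2$.
\end{corollary}

\begin{proof}
Let $A_j$ now index the clean draws from $\D_j$, so that $A_j\cap S_D=\emptyset$. Each index falls in $A_j$ independently with probability $(1-\eta)q_j\ge a$. Run the proof of Theorem~\ref{thm:sample} with these probabilities, $R=\gamma/4$ and $\beta=\xi/32$. With probability at least $1-\delta/2$, every component is $(R,\beta)$-concentrated and $|A_j|\ge(1-\beta)an$. Then $|G_j|\ge(1-2\beta)|A_j|\ge(1-\xi/2)an$, so $|G_j|\ge\max\{m,|A_j|/2\}$. By Lemma~\ref{lem:facts}(1), with probability at least $1-\delta/2$ we also have $|S_D|\le(1-3\xi/4)an\le(1-\xi/4)m$. Lemma~\ref{lem:pointwise} applies with slack $\xi/4$, and the error is at most $2\tail(R)$ as before.

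The impossibility claim follows from the last sentence of Lemma~\ref{lem:twopoint}, applied to the instances in the proof of Theorem~\ref{thm:lower}(a) with $J=\{j\}$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg:improper}}\label{app:improper}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\textbf{Part 1: the fractional value.} Let $u$ be the indicator of the clean indices and let $M=M^*$. Fix $i$. The quantity $(u_l-\Delta_{M^*}(x_i,x_l))_+$ is at most $1$, and it is positive only if $l$ is clean and $\Delta_{M^*}(x_i,x_l)<1$. By the triangle inequality and Lemma~\ref{lem:geom}(ii), all such $l$ have one label, and this label is $y_i$ if $i$ is clean. So the sum in~\eqref{eq:Q} is $0$ for clean $i$ and at most $1$ for dirty $i$. Hence $(u,M^*)$ is feasible, and
\begin{equation}\label{eq:frac}
\sum_i(1-\hat u_i)\le|S_D|+\theta .
\end{equation}

\noindent\textbf{Part 2: Step~\ref{step:round} succeeds.} If $l\sim i$, then $(1-\theta)v_l\le(\hat u_l-\Delta_{\hat M}(x_i,x_l))_+$. So at every stage, each $i\in V$ satisfies
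\[
t_i:=v_i+\sum_{y\ne y_i}\ \max_{l\in V:\,l\sim i,\,y_l=y}v_l\le\frac{(\hat u_i-\theta)+(1-\hat u_i)}{1-\theta}=1.
\]
For $s\in(0,1]$, the index $i$ lies in $N[U_{y_i,s}]$ exactly when $s\le v_i$. For $y\neq y_i$, it lies in $N[U_{y,s}]$ exactly when $s$ is at most the maximum displayed for $y$. Consequently
\[
\sum_y\int_0^1\sum_{i\in N[U_{y,s}]}v_i\,ds=\sum_{i\in V}v_it_i\le\sum_{i\in V}v_i=\sum_y\int_0^1|U_{y,s}|\,ds.
\]
Empty sets $U_{y,s}$ contribute zero to both sides, and nonempty ones occur with positive measure. So some nonempty $U_{y,s}$ passes the test.

\noindent\textbf{Part 3: the output.} Each selected $U$ has a single label, and its neighbors are removed from $V$. Thus $\hat S$ has no adjacent pair. Each round adds to $|\hat S|$ at least the $v$-weight that it removes, so $|\hat S|\ge\sum_iv_i$. Since $1-v_i\le(1-\hat u_i)/(1-\theta)$, inequality~\eqref{eq:frac} gives $n-|\hat S|\le(|S_D|+\theta)/(1-\theta)$. This implies the claim when $|S_D|\ge1$. When $S_D=\emptyset$, the right side is below $1$ and so $n-|\hat S|=0$.
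\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:improper}]
Let $J$ be the set of $j$ with $q_j\ge\alpha$ and $G_j\cap\hat S=\emptyset$. The sets $A_j$ are disjoint, so Lemmas~\ref{lem:core} and~\ref{lem:round} give
\[
(1-3\beta)\,n\sum_{j\in J}q_j\le|S_D|+\sum_{j\in J}|G_j|\le|S_D|+n-|\hat S|\le\frac{2\eta n}{1-\theta}.
\]
As $\beta=\theta=\xi/8$, we get $\sum_{j\in J}q_j\le2\eta/(1-\xi/2)\le2(1+\xi)\eta$. By the definition of $\Lambda_q$, this sum is at most $\Lambda_q(2(1+\xi)\eta)$. The components with $q_j<\alpha$ have total weight at most $K\alpha$.

For any remaining $j$, pick $i\in G_j\cap\hat S$. Let $x\in B_j$, and let $l\in\hat S$ index its nearest neighbor. Then $\norm{x-x_l}_{\hat M}\le\norm{x-x_i}_{\hat M}\le2R$, so $\Delta_{\hat M}(x_i,x_l)\le32R^2/\gamma^2=\theta$. Since $i$ and $l$ are not adjacent, $h(x)=y_l=y_i=y^{(j)}$. The error on component $j$ is therefore at most $2\tail(R)$.
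\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\alpha=\epsilon/(2K)$, $R=\gamma\sqrt\xi/16$ and $\beta=\xi/8$. The condition $R^2\ge6\sigma^2/\beta$ reads $\gamma^2\ge12288\sigma^2/\xi^2$, and it holds because $111^2=12321$. By~\eqref{eq:tail}, either version of the other margin condition gives $2\tail(R)\le\epsilon/2$. Now combine Theorem~\ref{thm:sample}, Proposition~\ref{prop:improper} and Lemma~\ref{lem:time}.
\end{proof}

\section{Sample Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $\Phi$ denote the supremum in the statement, and let $\psi(t)=\min\{t^2,1\}$. We first reduce to rank one. Write $M=\sum_r\lambda_rf_rf_r^\top$ with orthonormal $f_r$, and let $v=\sum_r\varepsilon_r\sqrt{\lambda_r}f_r$ with independent uniform signs $\varepsilon_r$. Then $\norm{v}_2^2=\tr M\le1$ for every choice of signs.

Fix $z$, and put $a=\norm{z}_M^2/R^2$, $\bar a=\min\{a,1\}$ and $t=\inner vz/R$. Then $\E t^2=a$ and $\E t^4\le3a^2$. For $\kappa\in[0,1]$, the expression $\kappa t^2-\kappa^2t^4/4$ is at most $t^2$ and at most $1$, hence at most $\psi(t)$. Choosing $\kappa$ with $\kappa a=\frac23\bar a$ gives
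\[
\E\psi(t)\ge\tfrac23\bar a-\tfrac13\bar a^2\ge\tfrac13\bar a.
\]
Summing over $z=z_1,\dots,z_s$, we obtain
\[
\Phi\le3\sup_{\norm v_2\le1}\frac1s\sum_{i=1}^s\psi\big(\inner v{z_i}/R\big).
\]
For fixed $v$, each summand has mean at most $\sigma^2/R^2$. The map $t\mapsto\psi(t/R)$ is $(2/R)$-Lipschitz and vanishes at $0$. For independent signs, $\E\norm{\sum_i\varepsilon_iz_i}_2\le\sqrt{sT}$. Lemma~\ref{lem:facts}(3) therefore yields
\[
\E\Phi\le3\Big(\frac{\sigma^2}{R^2}+\frac4R\sqrt{\frac Ts}\Big).
\]
Changing one $z_i$ changes $\Phi$ by at most $1/s$, and Lemma~\ref{lem:facts}(2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Fix $j$ with $q_j\ge\alpha$. By Lemma~\ref{lem:facts}(1), the event $|A_j|<(1-\beta)q_jn$ has probability at most $e^{-\beta^2\alpha n/2}\le\delta/(2K)$. Condition on a value of $A_j$ outside this event. The vectors $x_i^0-\mu_j$ for $i\in A_j$ are then i.i.d., and their number is $s\ge\alpha n/2$. With $\delta'=\delta/(2K)$, the three terms in Lemma~\ref{lem:uniform} are at most $\beta/2$, $\beta/4$ and $\beta/4$. A union bound over $j$ finishes the proof.
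\end{proof}

\section{Lower Bounds}\label{app:lower}

All our instances use only the labels $1$ and $2$. A unit vector $w$, called the \emph{normal}, defines the target with rows $w_1^*=w/\sqrt2$, $w_2^*=-w/\sqrt2$ and $w_y^*=0$ for $y\ge3$. It satisfies Assumption~\ref{ass:margin} whenever $|\inner wx|\ge\sqrt2\gamma$ almost surely.

\begin{lemma}[Two instances]\label{lem:twopoint}
Let $P_1,P_2$ be distributions of labeled pairs with $\TV(P_1,P_2)\le\min\{2\eta,\frac12\}$. Suppose that every $h$ has error at least $\epsilon_0$ on one of them. Then for every learner and every $n$, on one of the two instances a nasty adversary forces error at least $\epsilon_0$ with probability at least $1/52$. If instead $\TV(P_1,P_2)\le\eta/(1-\eta)$, a malicious adversary does so with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $p=\TV(P_1,P_2)$ and $b=\lfloor\eta n\rfloor$. Couple the two clean samples optimally at each index. They differ in $Z\sim\mathrm{Bin}(n,p)$ positions. Since $np<2b+2$, Lemma~\ref{lem:facts}(5) gives $\Pr(Z\le2b+2)\ge\frac12$. Since $p\le\frac12$, we have $\Pr(Z=s+1)\le\frac{2np}{s+1}\Pr(Z=s)$. This factor is at most $4$ for $s=2b$ and at most $2$ for $s=2b+1$. Hence $\frac12\le(1+4+8)\Pr(Z\le2b)$, that is, $\Pr(Z\le2b)\ge\frac1{26}$.

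When $Z\le2b$, form a hybrid that follows the first sample on the first $\min\{b,Z\}$ differing positions and the second sample elsewhere. It is within $b$ replacements of both samples. Each adversary draws the other sample from the coupling, and outputs the hybrid if $Z\le2b$. On this event the learner's output is the same for both instances, so the two failure probabilities sum to at least $\frac1{26}$.

For malicious noise, the measure $(1-\eta)\max\{P_1,P_2\}$ has mass $(1-\eta)(1+p)\le1$. Either adversary can produce i.i.d.\ samples from one fixed probability distribution that dominates this measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Let $\D_j$ put mass $p_j$ on $2\gamma e_2$ and mass $1-p_j$ on $2\gamma e_1$. Its covariance has norm $8\gamma^2p_j(1-p_j)$. Both normals $(e_1\pm e_2)/\sqrt2$ satisfy the margin condition, and they disagree only at $2\gamma e_2$. Put $p=\sum_jq_jp_j$. The two labeled distributions are at distance $p$, and every $h$ has error at least $p$ on one of them. By Lemma~\ref{lem:twopoint},
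\[
p\le2\eta\ \text{ and }\ \max_j8\gamma^2p_j(1-p_j)\le\sigma^2\quad\Longrightarrow\quad\epsilon\ge p.
\]
For (a), let $(p_j)$ be the indicator of a set $J$ that attains $\Lambda_q(2\eta)$. The components are point masses, which are logconcave. For the first claim of (b), take all $p_j=\min\{2\eta,\sigma^2/(8\gamma^2)\}$ and use $\epsilon<2\eta$. For the second claim, suppose that $8\gamma^2\xi\le\sigma^2$, and take $p_1=1-\xi$ and all other $p_j=0$. Then $\epsilon\ge p=2\eta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We work in the first two coordinates, written $x=(z_1,z_2)$. Let $s=\sigma/2$, $L=2\gamma+s\log\frac1{2\eta}$ and $f(t)=\frac1{2s}e^{-|t-L|/s}$, so that $\int_{-\infty}^{2\gamma}f=\eta$. For $a\in\{1,2\}$, let $Q_a$ be the density $f(z_1)f(z_2)$ conditioned on $z_a\ge2\gamma$. It is logconcave, and its coordinates are independent with variance at most $2s^2/(1-\eta)\le\sigma^2$.

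Instance $P_a$ has normal $e_a$. It has $\lceil K/2\rceil$ components equal to $Q_a$, and the others equal the reflection of $Q_a$ through the origin. Each label has probability at least $1/3$, and $\TV(P_1,P_2)=\TV(Q_1,Q_2)=\eta$.

On $\Omega=\{z_1\ge2\gamma,\ z_2\le-2\gamma\}$ the label is $1$ under $P_1$ and $2$ under $P_2$. There both marginal densities are at least $\frac13(2s)^{-2}e^{-(2L+|z_1|+|z_2|)/s}$. The integral of this function over $\Omega$ is
\[
\tfrac1{12}e^{-(2L+4\gamma)/s}=\tfrac13\eta^2e^{-16\gamma/\sigma}.
\]
The two errors of any $h$ sum to at least this value. Lemma~\ref{lem:twopoint} gives $\epsilon\ge\frac16\eta^2e^{-16\gamma/\sigma}$, for nasty and for malicious noise.
\end{proof}

Viewed as a halfspace, this instance has margin $2\gamma$, and its means have norm at most $2\sqrt2\gamma+O(\sigma\log\frac1\eta)$. For $\gamma\ge C\sigma\log\frac1\eta$ it therefore also meets the requirement of~\cite{She25} that the means have norm at most twice the margin.

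\begin{proof}[Proof of Theorem~\ref{thm:lower}(d)]
We prove the two terms separately.

\medskip\noindent\textbf{Part 1: the term $K\log(K/\delta)$.} Let $\D_j$ be the point mass at $\sqrt{2K}\gamma e_j$, and let the normal be $K^{-1/2}\sum_{j\le K}\varepsilon_je_j$ with uniform random signs. The adversary does nothing. Let $Z$ count the components absent from the sample, and put $\lambda=\E Z=K(1-1/K)^n\ge Ke^{-2n/K}$. Absences are pairwise negatively correlated, so $\E Z^2\le\lambda+\lambda^2$ and $\Pr(Z>0)\ge\lambda/(1+\lambda)$. The first absent component is mislabeled with probability at least $1/2$, which costs $1/K>\epsilon$. Hence $\lambda/(1+\lambda)\le2\delta$. It follows that $\lambda\le4\delta$ and $n\ge\frac K2\log\frac K{4\delta}\ge\frac K4\log\frac K\delta$.

\medskip\noindent\textbf{Part 2: instances for the term $Kd\sigma^2/\gamma^2$.} Rescale so that $\sigma=1\le\gamma$. Put $r=d-1$, $\tau=49\gamma^2/r$ and $t=1000$, and identify $\R^r$ with $e_d^\perp$. We suppose that
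\begin{equation}\label{eq:smalln}
\tau t\cdot\frac{2n}K\le0.01
\end{equation}
and show that the learner fails with probability greater than $1/5$. This will prove $n\ge cKd/\gamma^2$.

Draw $\mu\sim\N(0,\tau I_r)$ and let $\bar\mu=\mu/\norm\mu_2$. Let $\D_1$ be $\N(\mu,I_r)$ conditioned on $\inner{\bar\mu}{z}\ge2\gamma$, and let $p_\mu$ be the Gaussian mass that this conditioning removes. Let $\D_2$ be the reflection of $\D_1$ through the origin, and let the other components be the point mass at $2\gamma e_d$. The normal is $(\bar\mu+e_d)/\sqrt2$. A standard Gaussian conditioned on a half-line has variance at most $1$, so Assumptions~\ref{ass:margin} and~\ref{ass:lc} hold. For $C$ large, $\norm\mu_2\ge6\gamma$ with probability at least $0.99$, and in that case $p_\mu\le e^{-8}<0.001$.

\medskip\noindent\textbf{Part 3: the adversary.} We first describe an ideal adversary that ignores its budget. Condition on the component from which each sample is drawn, and let $N$ be the number of samples from $\D_1$ or $\D_2$. Negate those from $\D_2$, and let $X\in\R^{N\times r}$ have the $N$ resulting vectors as rows. The adversary modifies $X$ in two stages, then undoes the negation, and changes no label.

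In the first stage, it replaces each row independently with probability $p_\mu$ by a draw from the removed part of the Gaussian. Given $\mu$, the rows are now i.i.d.\ $\N(\mu,I_r)$. Averaged over $\mu$, the $r$ vectors $(\mu_a,X_{1a},\dots,X_{Na})$, one for each coordinate $a$, are i.i.d.\ centered Gaussian with covariance $\Xi(\one)$, where
\[
\Xi(\zeta)=\begin{pmatrix}\tau&\tau\zeta^\top\\\tau\zeta&\Gamma\end{pmatrix},\qquad\Gamma=I_N+\tau\one\one^\top .
\]

The second stage is run only if $\tau tN\le1$. By~\eqref{eq:smalln} and Markov's inequality, this has probability at least $0.99$. Split the rows into $\lfloor N/t\rfloor$ blocks of size $t$ and fewer than $t$ leftover rows. Choose one uniformly random row in each block. Set $\zeta_i=1-t$ on the chosen rows and $\zeta_i=1$ on all others. Then $\norm\zeta_2^2\le tN\le1/\tau$. As $\Gamma\succeq I_N$, the Schur complement $\tau-\tau^2\zeta^\top\Gamma^{-1}\zeta$ is nonnegative, so $\Xi(\zeta)\succeq0$.

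Let $\mathbb Q_\zeta$ be the law of $(\mu,X)$ under which the $r$ vectors above are i.i.d.\ $\N(0,\Xi(\zeta))$. On $\mu$ and the unchosen rows it has the same marginal as $\mathbb Q_{\one}$. The adversary redraws the chosen rows from their conditional law under $\mathbb Q_\zeta$ given $\mu$ and the unchosen rows. Given $\zeta$, the pair $(\mu,X)$ now has law $\mathbb Q_\zeta$. In particular the columns of $X$ are i.i.d.\ $\N(0,\Gamma)$, and $X$ is independent of $\zeta$.

For any $\mu$ with $\norm\mu_2\ge6\gamma$, the expected number of replacements, now averaged over $N$ too, is at most $\frac{2n}K(p_\mu+\frac1t)\le0.004\frac nK$. So it exceeds $\frac n{4K}$ with probability at most $0.016$. The real adversary follows the ideal one when the budget allows, and otherwise does nothing. The two agree with probability at least $0.97$.

\medskip\noindent\textbf{Part 4: the posterior of a test point is almost symmetric.} Work with the ideal adversary and assume $\tau tN\le1$. Let $z\sim\N(\mu,I_r)$ be a fresh point. Gaussian conditioning gives
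\[
z\mid X,\zeta\ \sim\ \N\big(\tau X^\top\Gamma^{-1}\zeta,\ \nu I_r\big),\qquad\nu=1+\tau-\tau^2\zeta^\top\Gamma^{-1}\zeta\ge1.
\]
The possible values of $\zeta$ are permutations of one another, so $\nu$ does not depend on $\zeta$. Since $X$ is independent of $\zeta$, the law $P_X$ of $z$ given $X$ is the mixture of these Gaussians over the original distribution of $\zeta$. Integrating the product of two Gaussian likelihood ratios gives, for an independent copy $\zeta'$,
\[
1+\chi^2\big(P_X\,\|\,\N(0,\nu I_r)\big)=\E_{\zeta,\zeta'}e^{\zeta^\top H\zeta'},\qquad H=\frac{\tau^2}\nu\Gamma^{-1}XX^\top\Gamma^{-1}.
\]
The matrix $\Gamma^{-1/2}X$ is standard Gaussian and $N\le1/(\tau t)\le r$. By Lemma~\ref{lem:facts}(6), its operator norm is at most $3\sqrt r$ with probability at least $0.99$. In that case $\norm H\le9\tau^2r$.

The mean $\bar\zeta=\E\zeta$ is the indicator of the leftover rows, so $\norm{\bar\zeta}_2^2\le\min\{t,1/\tau\}$. For a fixed $g\in\R^N$, the variable $\inner{\zeta-\bar\zeta}g$ is a sum of independent centered terms, one for each block $B$. The term for $B$ lies in an interval of length $2t\norm{g_B}_2$. Hoeffding's lemma gives $\E e^{\inner\zeta g}\le\exp(\inner{\bar\zeta}g+t^2\norm g_2^2/2)$. Apply this to $\zeta$ with $g=H\zeta'$, and then to $\zeta'$ with $g=H\bar\zeta$. Both vectors have $\norm g_2^2\le\norm H^2/\tau$, so
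\[
\E e^{\zeta^\top H\zeta'}\le\exp\big(t\norm H+t^2\norm H^2/\tau\big)\le\exp\big(9t\tau^2r+81t^2\tau^3r^2\big)=\exp\big(O(\gamma^6/r)\big).
\]
For $C$ large, the bound $\TV\le\frac12\sqrt{\chi^2}$ gives $\TV(P_X,\N(0,\nu I_r))\le0.01$.

\medskip\noindent\textbf{Combining.} Let $h$ be the learner's output, and set
\[
\phi(z)=\tfrac12\big(\one\{h(z)\ne1\}+\one\{h(-z)\ne2\}\big),\qquad Y=\E_{z\sim\N(\mu,I_r)}\phi(z)\in[0,1].
\]
Since $\phi(z)+\phi(-z)\ge1$, the mean of $\phi$ under a symmetric law is at least $1/2$. Given $X$ and the component assignments, $h$ is independent of $\mu$. So the conditional mean of $Y$, given these and $h$, is $\E_{P_X}\phi$. By Part~4, this is at least $0.49$ with probability at least $0.98$. Thus $\E Y\ge0.48$ and $\Pr(Y>0.3)\ge0.18/0.7>1/4$.

With probability greater than $1/4-0.03>1/5$, we have $Y>0.3$, $p_\mu<0.001$, and agreement between the real and ideal adversaries. On that event
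\[
\err(h)\ge\frac2K\,\E_{\D_1}\phi\ge\frac2K(Y-p_\mu)>\frac1{2K}\ge\epsilon .
\]
By averaging, some fixed $\mu$ makes the learner fail with probability greater than $1/5>\delta$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}[Standard results]\label{lem:facts}
Items (1)--(3) can be found in~\cite{BLM13}.
\begin{enumerate}[label=(\arabic*)]
\item (Chernoff.) If $Z$ is binomial and $\beta\in[0,1]$, then $\Pr(Z\le(1-\beta)\E Z)\le e^{-\beta^2\E Z/2}$. For $\nu\ge\E Z$, also $\Pr(Z\ge\E Z+\beta\nu)\le e^{-\beta^2\nu/3}$.
\item (Hoeffding and McDiarmid.) A centered variable $Z$ in an interval of length $L$ has $\E e^Z\le e^{L^2/8}$. If $\Phi$ is a function of $s$ independent variables and each affects it by at most $1/s$, then $\Pr(\Phi>\E\Phi+a)\le e^{-2sa^2}$ for $a>0$.
\item (Symmetrization and contraction.) Let $z_1,\dots,z_s$ be i.i.d., let $\varepsilon_i$ be independent uniform signs, and let $\psi$ be bounded and $L$-Lipschitz with $\psi(0)=0$. Then
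\[
\E\sup_{\norm v_2\le1}\sum_i\big(\psi(\inner v{z_i})-\E\psi(\inner v{z_i})\big)\le2L\,\E\Big\|\sum_i\varepsilon_iz_i\Big\|_2.
\]
\item (\cite[Lemma 5.17]{LV07}.) A logconcave random vector $z$ with $\E\norm z_2^2\le\sigma^2$ satisfies $\Pr(\norm z_2>a\sigma)\le e^{1-a}$ for all $a>0$. Affine images of logconcave distributions are logconcave.
\item (\cite{KB80}.) If $Z\sim\mathrm{Bin}(n,p)$, then $\Pr(Z\le\lceil np\rceil)\ge1/2$.
\item (\cite{DS01}.) An $N\times r$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt r+a$ with probability at most $e^{-a^2/2}$, for $a>0$.
\item (Ellipsoid method, \cite[Section 4.3]{GLS88}.) Let $\mathcal K$ be a convex body with a polynomial-time membership test, which contains a given ball of radius $r_0$ and lies in a ball of radius $r_1$. Let $f$ be a convex function that is computable in polynomial time and $L$-Lipschitz near $\mathcal K$. Then a point of $\mathcal K$ with value at most $\min_{\mathcal K}f+\kappa$ can be found in time polynomial in the input length and $\log(2+r_1/r_0+r_1L/\kappa)$. (The method returns an almost feasible point, and a small step toward the center of the given ball makes it feasible.)
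\end{enumerate}
\end{lemma}

\end{document}
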